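# Weak convergence of an inertial proximal point algorithm for a family of nonexpansive mappings: necessary and sufficient step-size conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial proximal point algorithm of Tiammee and Tiammee seeks a common solution of three problems in a real Hilbert space: a convex minimization problem (steps $\lambda_n$), an equilibrium problem (steps $r_n$), and the fixed point problem for a sequence of nonexpansive mappings with the NST\*-condition. We assume that a solution exists, that the averaging weights are nondegenerate and that the inertial terms satisfy a summability condition. We then determine exactly which positive sequences $\{\lambda_n\}$ and $\{r_n\}$ guarantee weak convergence to a solution for every such problem. We also find the exact conditions for the problems that satisfy a domain qualification, which holds for every real-valued objective. For these problems the Brézis–Lions conditions $\sum\lambda_n=\sum r_n^2=\infty$ are exact in finite dimensions, whereas in $\ell^2$ every sequence $r_n\to0$ fails for some linear problem.

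*Key words and phrases.* Convex minimization; equilibrium problem; nonexpansive mapping; proximal point algorithm; vanishing step sizes.

## 1. Introduction

Let $H$ be a real Hilbert space and let $g:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. The proximal point algorithm of Martinet [16] and Rockafellar [22] minimizes $g$ by the iteration $x_{n+1}=J_{\lambda_n}x_n$, where
$$J_\lambda x=\operatorname*{argmin}_{u\in H}\Big[g(u)+\frac1{2\lambda}\|u-x\|^2\Big].$$
If $g$ has a minimizer and $\sum\lambda_n=\infty$, the iterates converge weakly to a minimizer [8, 13]. For the resolvents of a maximal monotone operator with a zero, Brézis and Lions [8] proved weak convergence whenever the steps satisfy $\sum r_n^2=\infty$.

Let $C\subset H$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$. The equilibrium problem asks for a point of
$$EP(f)=\{x\in C: f(x,y)\ge0\ \text{ for all }y\in C\}.$$
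Its resolvent $T^f_r$ is often combined with a nonexpansive mapping $T$ in order to reach a point that also lies in the fixed point set $F(T)$. The standard hypothesis for such methods is $\liminf r_n>0$; see [9, 24].

In 2024, Tiammee and Tiammee [25] treated the three problems together. For nonexpansive mappings $T_n$ and $x_0,x_1\in H$, their algorithm is
$$
\begin{cases}
s_n=x_n+\theta_n(x_n-x_{n-1}),\\
w_n=(1-\gamma_n)s_n+\gamma_nT_ns_n,\\
u_n=J_{\lambda_n}w_n,\\
y_n=T^f_{r_n}u_n,\\
z_n=(1-\beta_n)y_n+\beta_nT_ny_n,\\
x_{n+1}=(1-\alpha_n)T_nz_n+\alpha_nT_ny_n.
\end{cases}\tag{1.1}
$$
Their Theorem 3.1 asserts weak convergence to a common solution under the NST-condition (I), provided that $\sum\theta_n\|x_n-x_{n-1}\|<\infty$, that $\beta_n$ stays away from $0$ and $1$, and that $\liminf r_n>0$. Its proof also uses positive lower bounds for $\lambda_n$ and $\gamma_n(1-\gamma_n)$.

The general theorems for inertial iterations in [10, 17] assume asymptotic demiclosedness of the operators, which for resolvents is obtained from a positive lower bound on the steps. Two recent works let the steps vanish. Sulaver [23] found sharp thresholds for a viscosity iteration with an equilibrium resolvent and one fixed mapping; these compare $r_n$ with the viscosity weights. Pischke [21] proved weak convergence of the splitting proximal point method for a sum of convex functions, with square-summable steps and a Lipschitz-type growth condition.

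In this paper we characterize the steps for which (1.1) always converges weakly to a solution. Call a positive sequence *intermittent* if, for some $\delta>0$, its terms of size at least $\delta$ occur with bounded gaps. Call it *recurrent* if its sum diverges and, for some $\delta>0$, its sums over runs of terms smaller than $\delta$ are bounded. Under the standing assumptions and conditions (C1), (C2) of Section 3, the exact conditions are as follows.

| Class of problems | Necessary and sufficient condition |
|---|---|
| All problems | $\{\lambda_n\}$ intermittent, $\{r_n\}$ recurrent |
| Problems with the domain qualification (Q) | $\sum\lambda_n=\infty$, $\{\lambda_n+r_n\}$ intermittent, $\{r_n\}$ recurrent |
| Finite-dimensional problems with (Q) | $\sum\lambda_n=\infty$, $\sum r_n^2=\infty$ |

No monotonicity or upper bound is imposed on the steps, and no Lipschitz condition on $g$ or $f$. To our knowledge these characterizations are new.

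Section 2 collects the tools. Section 3 states the main theorem and proves sufficiency. Section 4 constructs the examples that give necessity.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\omega_w(x_n)$ for the set of weak cluster points of $\{x_n\}$. A proper convex lower semicontinuous function is weakly lower semicontinuous and is bounded below on bounded sets.

**Lemma 2.1** ([5]). *The mapping $J_\lambda$ is nonexpansive, and for $x\in H$ and $v\in\operatorname{dom}g$,*
$$\|J_\lambda x-v\|^2\le\|x-v\|^2-\|J_\lambda x-x\|^2+2\lambda\big(g(v)-g(J_\lambda x)\big).$$

The bifunction $f$ is always assumed to satisfy, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** ([7, 9]). *For $r>0$ and $x\in H$ there is a unique $y=T_r^fx\in C$ such that $f(y,v)+\frac1r\langle v-y,y-x\rangle\ge0$ for all $v\in C$. The mapping $T^f_r$ is nonexpansive, and its fixed point set is the closed convex set $EP(f)$.*

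By (A2), $y=T^f_rx$ satisfies $rf(v,y)\le\langle v-y,y-x\rangle$ for $v\in C$. Equivalently,
$$\|y-v\|^2\le\|x-v\|^2-\|y-x\|^2-2rf(v,y).\tag{2.1}$$
The next fact is standard.

**Lemma 2.3.** *If $y_k=T^f_{r_k}u_k\rightharpoonup q$ and $\|y_k-u_k\|/r_k\to0$, then $q\in EP(f)$.*

*Proof.* We have $q\in C$. The inequality before (2.1) and (A4) give $f(v,q)\le0$ for all $v\in C$. For $v_t=tv+(1-t)q$ with $0<t<1$, it follows that
$$0=f(v_t,v_t)\le tf(v_t,v)+(1-t)f(v_t,q)\le tf(v_t,v).$$
Hence $f(q,v)\ge0$ by (A3). ∎

**Lemma 2.4** (von Neumann; see [5]). *If $P$ and $Q$ are the orthogonal projections onto two closed subspaces, then $(PQ)^Nx$ converges in norm, as $N\to\infty$, to the projection of $x$ onto their intersection.*

**Definition 2.1** ([18, 19]). Let $T_n,T:H\to H$ be nonexpansive.

(i) $\{T_n\}$ satisfies the *NST-condition (I) with $T$* if $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$ and, for every bounded $\{x_n\}$, $x_n-T_nx_n\to0$ implies $x_n-Tx_n\to0$.

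(ii) $\{T_n\}$ satisfies the *NST\*-condition* if $\omega_w(x_n)\subset\bigcap_nF(T_n)$ for every bounded $\{x_n\}$ with $x_n-T_nx_n\to0$ and $x_{n+1}-x_n\to0$.

By Browder's demiclosedness principle, (i) implies (ii). A *block* is a finite set of consecutive positive integers.

**Definition 2.2.** A sequence $\{a_n\}$ of positive numbers is

(i) *intermittent* if there are $\delta>0$ and $N\ge1$ such that every block of $N$ indices contains an $n$ with $a_n\ge\delta$;

(ii) *recurrent* if $\sum a_n=\infty$ and there are $\delta,L>0$ such that $\sum_{n\in I}a_n\le L$ for every block $I$ on which all $a_n<\delta$.

The first notion corresponds to intermittent control in projection methods [4]. We have
$$\liminf a_n>0\ \Longrightarrow\ \text{intermittent}\ \Longrightarrow\ \text{recurrent}\ \Longrightarrow\ \limsup a_n>0.$$

**Remark 2.1.** If $\{a_n\}$ is not intermittent, there are blocks of any prescribed length with arbitrarily small sum. If $\sum a_n=\infty$ and $\{a_n\}$ is not recurrent, there are blocks with arbitrarily small terms and arbitrarily large sum. In both cases the block can be placed beyond any given $n_0$, by requiring its terms to be smaller than $a_1,\dots,a_{n_0}$.

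## 3. Main results

A *problem* consists of a real Hilbert space $H$ and data with the following properties:

- $g:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous;
- $C\subset H$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ satisfies (A1)–(A4);
- the mappings $T_n:H\to H$ are nonexpansive and satisfy the NST\*-condition;
- with $F=\bigcap_nF(T_n)$ and $E=F\cap EP(f)$, the set $\Omega=E\cap\operatorname{argmin}g$ is nonempty.

We normalize $\min g=0$. The problem is *qualified* if
$$E\cap\overline{\operatorname{dom}g}\subset\overline{E\cap\operatorname{dom}g}.\tag{Q}$$
This holds if $\operatorname{dom}g$ is closed, and in particular if $g$ is real-valued. By convexity, it also holds if $E$ meets the interior of $\operatorname{dom}g$.

In (1.1) we take $\lambda_n,r_n>0$ and $\alpha_n,\beta_n,\gamma_n,\theta_n\in[0,1]$, subject to two conditions.

**(C1)** $\limsup\gamma_n<1$ and $\liminf\big[\gamma_n+(1-\alpha_n)\beta_n(1-\beta_n)\big]>0$.

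**(C2)** Either (a) $\sum\theta_n\|x_n-x_{n-1}\|<\infty$, or (b) $\sup\theta_n<1$ and $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$.

Alternative (a) is the hypothesis of [25], and (b) is that of Alvarez and Attouch [2]. In Lemmas 3.1–3.4, $\{x_n\}$ is generated by (1.1) for some problem, and (C1), (C2) hold.

**Lemma 3.1.** *The following statements hold.*

(i) *$\lim\|x_n-p\|$ exists for every $p\in\Omega$, and $\omega_w(x_n)$ contains at most one point of $\Omega$.*

(ii) *$\sum\lambda_ng(u_n)<\infty$ and $\sum\|y_n-u_n\|^2<\infty$.*

(iii) *$u_n-x_n$, $y_n-x_n$ and $x_{n+1}-x_n$ tend to $0$, and $\omega_w(x_n)\subset F\cap C\cap\overline{\operatorname{dom}g}$.*

*Proof.* Put
$$D_n=\gamma_n(1-\gamma_n)\|s_n-T_ns_n\|^2+\|u_n-w_n\|^2+\|y_n-u_n\|^2+(1-\alpha_n)\beta_n(1-\beta_n)\|y_n-T_ny_n\|^2,$$
and let $v\in F\cap C\cap\operatorname{dom}g$. Since $T_n$ is nonexpansive and fixes $v$,
$$\|w_n-v\|^2\le\|s_n-v\|^2-\gamma_n(1-\gamma_n)\|s_n-T_ns_n\|^2,$$
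$$\|x_{n+1}-v\|^2\le(1-\alpha_n)\|z_n-v\|^2+\alpha_n\|y_n-v\|^2\le\|y_n-v\|^2-(1-\alpha_n)\beta_n(1-\beta_n)\|y_n-T_ny_n\|^2.$$
Together with Lemma 2.1 and (2.1), these give
$$\|x_{n+1}-v\|^2+D_n+2\lambda_ng(u_n)\le\|s_n-v\|^2+2\lambda_ng(v)-2r_nf(v,y_n).\tag{3.1}$$

Write $\Delta_n(v)=\|x_n-v\|^2-\|x_{n-1}-v\|^2$. We claim that
$$\|s_n-v\|^2\le\|x_n-v\|^2+\vartheta_n\Delta_n(v)+\varepsilon_n(v),\tag{3.2}$$
where $0\le\vartheta_n\le\vartheta<1$ does not depend on $v$, and $\varepsilon_n(v)\ge0$ is summable. Under (C2)(b), take $\vartheta_n=\theta_n$ and $\varepsilon_n(v)=\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2$; then (3.2) is an identity. Under (C2)(a), inequality (3.1) gives $\|x_{n+1}-p\|\le\|x_n-p\|+\theta_n\|x_n-x_{n-1}\|$ for $p\in\Omega$. Thus $\{x_n\}$ is bounded, and (3.2) holds with $\vartheta_n=0$.

Combining (3.1) and (3.2), we obtain
$$\Delta_{n+1}(v)+D_n+2\lambda_ng(u_n)\le\vartheta_n\Delta_n(v)+\varepsilon_n(v)+2\lambda_ng(v)-2r_nf(v,y_n).\tag{3.3}$$
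For $v=p\in\Omega$ we have $g(p)=0$ and $f(p,y_n)\ge0$, so $[\Delta_{n+1}(p)]_+\le\vartheta[\Delta_n(p)]_++\varepsilon_n(p)$. Hence $\sum[\Delta_n(p)]_+<\infty$. Since $\|x_n-p\|^2\ge0$, also $\sum|\Delta_n(p)|<\infty$. Therefore $\lim\|x_n-p\|$ exists, and (3.3) gives $\sum(D_n+\lambda_ng(u_n))<\infty$.

If $p,q\in\Omega$, then $\langle x_n,p-q\rangle$ converges. If both are weak cluster points, this forces $p=q$. We have proved (i) and (ii).

By (C2), $s_n-x_n\to0$. Since $D_n\to0$ and $\limsup\gamma_n<1$, we have $\gamma_n\|s_n-T_ns_n\|^2\to0$, and so $w_n-s_n\to0$. Thus $u_n-x_n\to0$ and $y_n-x_n\to0$. Consequently, both $\|s_n-T_ns_n\|$ and $\|y_n-T_ny_n\|$ equal $\|x_n-T_nx_n\|+o(1)$. Now $D_n\to0$ and (C1) give $x_n-T_nx_n\to0$. Also $\|x_{n+1}-y_n\|\le2\|y_n-T_ny_n\|\to0$, so $x_{n+1}-x_n\to0$.

The NST\*-condition yields $\omega_w(x_n)\subset F$. The other inclusions follow from $y_n\in C$ and $u_n\in\operatorname{dom}g$. ∎

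The weights in the next lemma are of the kind used by Attouch and Cabot [3].

**Lemma 3.2.** *There is a bounded sequence $t_n\ge1$ such that, for every $v\in F\cap C\cap\operatorname{dom}g$,*
$$\|x_{m'}-v\|^2-\|x_m-v\|^2\le2\sum_{n=m}^{m'-1}t_n\big(\lambda_ng(v)-r_nf(v,y_n)\big)+o(1)\tag{3.4}$$
*as $m\to\infty$, uniformly in $m'\ge m$.*

*Proof.* Let $t_n=1+\sum_{j>n}\vartheta_{n+1}\cdots\vartheta_j$. Then $t_n\le1/(1-\vartheta)$ and $\vartheta_nt_n=t_{n-1}-1$. In (3.3), drop $D_n+2\lambda_ng(u_n)$, multiply by $t_n$, and sum over $m\le n<m'$. This gives (3.4) with the error
$$(t_{m-1}-1)\Delta_m(v)-(t_{m'-1}-1)\Delta_{m'}(v)+\sum_{n=m}^{m'-1}t_n\varepsilon_n(v).$$
The error is $o(1)$, because $\Delta_n(v)\to0$ by Lemma 3.1. ∎

The following lemma is the key step. It says that, while the weak cluster points minimize $g$, the iterates cannot travel to a solution on a bounded budget of equilibrium steps. We pass to an integral inequality in the spirit of Bénilan [6] and test it at an average, as in the ergodic argument of Passty [20].

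**Lemma 3.3.** *Let $m_k\le m_k'$, $m_k\to\infty$ and $\sup_k\sum_{n=m_k}^{m_k'-1}r_n<\infty$. Suppose that, whenever $m_k\le n_k\le m_k'$, all weak cluster points of $\{x_{n_k}\}$ minimize $g$. If $x_{m_k}\rightharpoonup q$ and $x_{m_k'}\rightharpoonup p\in\Omega$, then $q=p$.*

*Proof.* After a translation we may assume $p=0$. The set $K=F\cap C\cap\operatorname{argmin}g$ is closed and convex, and it contains $0$ and $q$. Since $\|x_n\|$ converges, (3.4) gives, for each $v\in K$,
$$\langle x_m-x_{m'},v\rangle\le-\sum_{n=m}^{m'-1}t_nr_nf(v,y_n)+o(1).\tag{3.5}$$

*Step 1: interpolation.* For each $k$, put $\tau_n=\sum_{j=m_k}^{n-1}t_jr_j$ and $\ell_k=\tau_{m_k'}$. Choose $\ell>\sup_k\ell_k$. Define $X_k(s)=y_n$ for $\tau_n\le s<\tau_{n+1}$, $m_k\le n<m_k'$, and $X_k(s)=0$ for $s\ge\ell_k$.

Fix $v\in K$. We claim that, uniformly in $s\ge0$ as $k\to\infty$,
$$\langle X_k(s),v\rangle\le-\int_s^{s+\ell}f(v,X_k(\tau))\,d\tau+o(1).\tag{3.6}$$
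Since $0\in EP(f)$, (A2) gives $f(v,0)\le0$. This proves (3.6) for $s\ge\ell_k$.

Now let $s=\mu\tau_n+(1-\mu)\tau_{n+1}<\ell_k$ with $0<\mu\le1$. Combine (3.5) for the pairs $(n,m_k')$ and $(n+1,m_k')$ with weights $\mu$ and $1-\mu$. Because $x_n-y_n\to0$, $x_{n+1}-y_n\to0$ and $x_{m_k'}\rightharpoonup0$, we obtain (3.6) with upper limit of integration $\ell_k$. Extending the integral to $s+\ell$ adds a nonnegative term to the right side. This proves the claim.

For $0\le s\le\ell$, let
$$Z_k(s)=\frac1\ell\int_s^{s+\ell}X_k(\tau)\,d\tau=\frac1\ell\int_s^{\ell}X_k(\tau)\,d\tau.$$
By convexity of $f(v,\cdot)$, (3.6) gives $\langle X_k(s),v\rangle\le-\ell f(v,Z_k(s))+o(1)$. Integrating over $[a,b]\subset[0,\ell]$, we get
$$\langle Z_k(a)-Z_k(b),v\rangle\le-\int_a^bf(v,Z_k(s))\,ds+o(1).\tag{3.7}$$

*Step 2: the weak limit vanishes.* The functions $X_k$ are uniformly bounded. Pass to a subsequence such that $X_k\rightharpoonup X$ in $L^2(0,\ell;H)$. Then, for every $s\in[0,\ell]$,
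$$Z_k(s)\rightharpoonup Z(s):=\frac1\ell\int_s^\ell X(\tau)\,d\tau.$$
The function $Z$ is Lipschitz and $Z(\ell)=0$.

Moreover, $Z(s)\in K$. Indeed, suppose that $\langle\cdot,h\rangle\le c$ on $K$. By hypothesis and Lemma 3.1(iii), all weak cluster points of $\{y_{n_k}\}$ with $m_k\le n_k<m_k'$ lie in $K$. As $0\in K$, it follows that $\limsup_k\sup_s\langle X_k(s),h\rangle\le c$. Hence $\langle Z(s),h\rangle\le c$, and the separation theorem gives $Z(s)\in K$.

By (A4) and Fatou's lemma, (3.7) passes to the limit:
$$\langle Z(a)-Z(b),v\rangle\le-\int_a^bf(v,Z(s))\,ds\qquad(v\in K,\ 0\le a<b\le\ell).$$
Taking $v=Z(a)$, we find
$$\|Z(b)\|^2-\|Z(a)\|^2\ge2\langle Z(b)-Z(a),Z(a)\rangle\ge2\int_a^bf(Z(a),Z(s))\,ds.$$
By (A1), (A4) and the continuity of $Z$, we have $\liminf_{s\downarrow a}f(Z(a),Z(s))\ge0$. So the Lipschitz function $\|Z\|^2$ has nonnegative derivative wherever it is differentiable, and it is therefore nondecreasing. Since $Z(\ell)=0$, we conclude that $Z\equiv0$. Thus $X=0$ almost everywhere.

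*Step 3: the initial point.* Choose $M\ge0$ with $-f(q,y_n)\le M$ for all $n$. Apply (3.5) with $v=q$ and $m=m_k$. Take $m'=n$ if $\tau_n\le s<\tau_{n+1}$, and $m'=m_k'$ if $s\ge\ell_k$. This gives, uniformly in $s$,
$$\langle x_{m_k}-X_k(s),q\rangle\le Ms+o(1).$$
Integrate over $[0,b]$ and let $k\to\infty$. We obtain $b\|q\|^2\le Mb^2/2$ for every $b\in(0,\ell]$. Hence $q=0$. ∎

The next lemma plays the corresponding role for the steps $\lambda_n$. The underlying idea, that leaving a point requires a definite sum of steps, appears in Alber, Iusem and Solodov [1].

**Lemma 3.4.** *There is a set $G\subset\mathbb N$ such that $\sum_{n\notin G}\lambda_n<\infty$ and $g(u_n)\to0$ along $G$. Suppose further that the problem is qualified, that $m_k\le m_k'$ and $m_k\to\infty$, and that $[m_k,m_k')\cap G=\emptyset$. Then, for every $q\in E\cap\overline{\operatorname{dom}g}$,*
$$\limsup_{k\to\infty}\big(\|x_{m_k'}-q\|^2-\|x_{m_k}-q\|^2\big)\le0.\tag{3.8}$$

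*Proof.* By Lemma 3.1(ii), there are positive numbers $\zeta_n\to0$ with $\sum\lambda_ng(u_n)/\zeta_n<\infty$. The set $G=\{n:g(u_n)\le\zeta_n\}$ has the first two properties.

If $q\in E\cap\operatorname{dom}g$, then $f(q,y_n)\ge0$, and (3.8) follows from (3.4) because $\sum_{n=m_k}^{m_k'-1}\lambda_n\to0$. The expression in (3.8) is Lipschitz in $q$, uniformly in $k$. So (3.8) extends to $\overline{E\cap\operatorname{dom}g}$, and (Q) completes the proof. ∎

We call the pair $(\{\lambda_n\},\{r_n\})$ *admissible* for a class of problems if the following holds. For every problem in the class and every choice of $x_0$, $x_1$ and $\{\theta_n\}$ for which (C2) is satisfied, $\{x_n\}$ converges weakly to a point of $\Omega$.

**Theorem 3.1.** *Fix $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ satisfying (C1). A pair of positive sequences $(\{\lambda_n\},\{r_n\})$ is admissible*

(i) *for all problems if and only if $\{\lambda_n\}$ is intermittent and $\{r_n\}$ is recurrent;*

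(ii) *for all qualified problems if and only if $\sum\lambda_n=\infty$, $\{\lambda_n+r_n\}$ is intermittent and $\{r_n\}$ is recurrent;*

(iii) *for all qualified problems in finite-dimensional spaces if and only if $\sum\lambda_n=\infty$ and $\sum r_n^2=\infty$.*

*The conditions remain necessary if one allows only $C=H$, $\theta_n\equiv0$, and orthogonal projections $T_n$ onto subspaces that satisfy the NST-condition (I).*

*Proof. Sufficiency in* (i) *and* (ii). We adapt the switching argument used for unrestricted products of two mappings [11]. In both cases $\sum\lambda_n=\infty$, so the set $G$ of Lemma 3.4 is infinite. Choose $\delta,N,L$ such that, with $B=\{n:r_n\ge\delta\}$:

- every block disjoint from $B$ has $\sum r_n\le L$;
- every block of $N$ indices contains an $n$ with $\lambda_n\ge\delta$ or $r_n\ge\delta$, and in case (i) an $n$ with $\lambda_n\ge\delta$.

The set $B$ is infinite because $\sum r_n=\infty$. Every large $n$ with $\lambda_n\ge\delta$ belongs to $G$. Define
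$$G^*=\{n:[n,n+N]\cap G\ne\emptyset\},\qquad B^*=\{n:[n,n+N]\cap B\ne\emptyset\}.$$
By Lemmas 3.1 and 3.4, the weak cluster points of $\{x_n\}$ along $G^*$ minimize $g$. By Lemmas 3.1 and 2.3, those along $B^*$ lie in $E$. In case (i), $G^*$ contains all large integers.

For large $n$, the block $[n+1,n+N]$ meets $G\cup B$. Hence $n$ and $n+1$ both lie in $G^*$, or both lie in $B^*$. It follows that each large $m$ has an index $m'\ge m$ in $G^*\cap B^*$ of one of three types:

1. If $m\in G^*\cap B^*$, let $m'=m$.
2. If $m\notin B^*$, let $m'$ be the next element of $B^*$. Then $[m,m']\subset G^*$ and $[m,m')\cap B=\emptyset$.
3. If $m\notin G^*$, let $m'$ be the next element of $G^*$. Then $[m,m']\subset B^*$ and $[m,m')\cap G=\emptyset$.

In particular, $G^*\cap B^*$ is infinite. All weak cluster points along this set lie in $\Omega$. By Lemma 3.1(i), $x_n\rightharpoonup p$ along $G^*\cap B^*$ for some $p\in\Omega$.

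Let $x_{m_k}\rightharpoonup q$, where we may assume that all $m_k$ have the same type. We have $x_{m_k'}\rightharpoonup p$. For type 1, clearly $q=p$. For type 2, Lemma 3.3 gives $q=p$.

Type 3 occurs only in case (ii). Then $q\in E\cap\overline{\operatorname{dom}g}$, so (3.8) holds. On the other hand, since $\|x_n-p\|$ converges,
$$\|x_{m_k'}-q\|^2-\|x_{m_k}-q\|^2=2\langle x_{m_k}-x_{m_k'},q-p\rangle+o(1)\longrightarrow2\|q-p\|^2.$$
Again $q=p$. As $\{x_n\}$ is bounded, $x_n\rightharpoonup p$.

*Sufficiency in* (iii). Since $\sum\|y_n-u_n\|^2<\infty$ and $\sum r_n^2=\infty$, there is a subsequence with $\|y_{m_k}-u_{m_k}\|/r_{m_k}\to0$. By compactness we may assume $x_{m_k}\to q$. Lemmas 2.3 and 3.1 give $q\in E\cap\overline{\operatorname{dom}g}$.

The set $G$ is infinite, so let $m_k'$ be its first element with $m_k'\ge m_k$. By (3.8), $x_{m_k'}\to q$. Hence $q$ minimizes $g$, so $q\in\Omega$, and Lemma 3.1(i) gives $x_n\to q$.

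*Necessity.* We use the examples of Section 4, all of which obey the restrictions in the last sentence of the theorem. Example 4.1 shows that $\sum\lambda_n=\sum r_n^2=\infty$, and hence $\sum r_n=\infty$, is necessary in all three cases. Example 4.2 then shows that $\{r_n\}$ must be recurrent in (i) and (ii). Example 4.3 with $\sigma=0$ shows that $\{\lambda_n\}$ must be intermittent in (i). With $\sigma=1$ it shows that $\{\lambda_n+r_n\}$ must be intermittent in (ii). ∎

**Remark 3.1.**

(i) Part (i) contains [25, Theorem 3.1], read with the lower bounds on $\lambda_n$ and $\gamma_n(1-\gamma_n)$ that its proof uses. Some condition like (C1) is needed. For $T_n=-I$, $g=0$, $f=0$, $\gamma_n=\theta_n=0$ and $\alpha_n=1$, the algorithm gives $x_{n+1}=-x_n$.

(ii) Larger steps can destroy admissibility. Let $\lambda_n\equiv1$, and let $r_n=1$ when $n$ is a power of $2$. If $r_n=1/n$ at the other indices, the pair is admissible for all problems. If $r_n=1/\sqrt n$ at those indices, it is not.

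(iii) In part (ii) of the theorem, neither sequence need be intermittent. For $2^k\le n<2^{k+1}$, take $(\lambda_n,r_n)=(1,1/n)$ when $k$ is even and $(\lambda_n,r_n)=(2^{-n},1)$ when $k$ is odd.

(iv) The infinite-dimensional examples use mappings $T_n$ that vary with $n$, as [25] permits. We claim no necessity for the smaller class with $T_n\equiv T$. We also do not characterize the finite-dimensional case without (Q).

If the hypothesis of [25] on $r_n$ is kept, the lower bound on $\lambda_n$ can be removed for qualified problems.

**Corollary 3.1.** *Let the problem be qualified, for instance with $g$ real-valued. If (C1) and (C2) hold, $\liminf r_n>0$ and $\sum\lambda_n=\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* The sequence $\{r_n\}$ is intermittent, so Theorem 3.1(ii) applies. ∎

For $T_n=I$, $C=H$ and $f=0$ we have $E=H$, so (Q) holds for every $g$. Thus Corollary 3.1 contains the classical theorem of [8, 13] with its original condition $\sum\lambda_n=\infty$.

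## 4. Examples

Throughout this section $C=H$, $\theta_n=0$, and the sequences $\alpha_n,\beta_n,\gamma_n\in[0,1]$ are arbitrary. Each $T_n$ is an orthogonal projection onto a subspace, so $T_nz_n=T_ny_n$. Algorithm (1.1) becomes
$$x_{n+1}=S_nx_n,\qquad S_n=T_n\,T^f_{r_n}\,J_{\lambda_n}\big((1-\gamma_n)I+\gamma_nT_n\big).$$
In every example $0\in\Omega$. Hence $S_n$ is nonexpansive and maps the closed unit ball into itself. By nonexpansiveness, the total error in following a prescribed path is at most the sum of the errors made on its successive pieces.

**Example 4.1.** Let $T_n=I$ and $x_1\ne0$.

If $\sum\lambda_n<\infty$, take $H=\mathbb R$, $g(x)=x^2/2$ and $f=0$. Then $x_{n+1}=x_n/(1+\lambda_n)$.

If $\sum r_n^2<\infty$, take $H=\mathbb R^2$, $g=0$ and $f(x,y)=\langle Ax,y-x\rangle$, where $A$ is the rotation by $\pi/2$. Then $\|x_{n+1}\|^2=\|x_n\|^2/(1+r_n^2)$.

Both problems are qualified and have $\Omega=\{0\}$, but $x_n\not\to0$.

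For the other two examples, let $H=\ell^2$ with orthonormal basis $e,b_1,b_2,\dots$. Define a linear nonexpansive mapping by $Te=e$ and $Tb_i=(1-1/i)b_i$. Then $F(T)=\mathbb Re$, $\|I-T\|\le1$, and $I-T$ is compact.

Suppose that $T_n$ is the projection onto $\operatorname{span}\{e,\varphi_n\}$, where $\varphi_n\perp e$ are unit vectors with $\varphi_n\rightharpoonup0$. Then
$$\|x-Tx\|\le\|x-T_nx\|+\|x\|\,\|(I-T)\varphi_n\|,\qquad (I-T)\varphi_n\to0.$$
So $\{T_n\}$ satisfies the NST-condition (I) with $T$, and $F=\mathbb Re$.

The mechanism of the next example is that of Zeno dynamics [12]: frequent projections replace a skew operator by its compression to a subspace.

**Example 4.2.** *Suppose that $\sum r_n=\infty$ and that $\{r_n\}$ is not recurrent. Then there is a qualified problem, with $g=0$ and all $S_n$ linear, for which $\{x_n\}$ does not converge weakly.*

Put
$$b=\sum_{i\ge1}2^{-i}b_i,\qquad Ax=\langle x,e\rangle b-\langle x,b\rangle e,\qquad f(x,y)=\langle Ax,y-x\rangle.$$
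The operator $A$ is skew and $\|A\|\le1$. We have $T^f_r=(I+rA)^{-1}$, $EP(f)=\ker A=\{e,b\}^\perp$ and $\Omega=\{0\}$.

Let $A_i$ be the compression of $A$ to the plane $\Pi_i=\operatorname{span}\{e,b_i\}$. Then $A_ie=2^{-i}b_i$ and $A_ib_i=-2^{-i}e$. For $\tau_i=2^{i-1}\pi$, the rotation $\exp(-\tau_iA_i)$ sends $b_i$ to $e$ and $e$ to $-b_i$.

Suppose that $\varphi_n=b_i$. Then $S_n$ maps $\Pi_i$ into itself. The identity $(I+rA)^{-1}=I-rA+r^2A^2(I+rA)^{-1}$ gives
$$\|S_nx-\exp(-r_nA_i)x\|\le2r_n^2\|x\|\qquad(x\in\Pi_i).$$
Consider a block on which $\varphi_n=b_i$, all $r_n<\delta$, and $\tau_i\le\sum r_n<\tau_i+\delta$. On $\Pi_i$, the product of the $S_n$ over this block differs in norm from $\exp(-\tau_iA_i)$ by at most $2\delta(\tau_i+\delta)+\delta$. This bound tends to $0$ with $\delta$.

By Remark 2.1, we can therefore choose, successively for $k\ge6$, two adjacent blocks $I_k'$ and $I_k''$ beyond all earlier ones, such that:

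- with $\varphi_n=b_k$ on $I_k'$, the product over $I_k'$ sends $b_k$ to within $2^{-k}$ of $e$;
- with $\varphi_n=b_{k+1}$ on $I_k''$, the product over $I_k''$ sends $e$ to within $2^{-k}$ of $-b_{k+1}$.

At the remaining indices just before $I_k'$, let $\varphi_n=d_k/\|d_k\|$, where $d_k=b_k-2^{1-k}b_1$. Since $d_k\in\ker A$, these $S_n$ all fix $d_k$. Their product therefore moves $b_k$ by at most $2\|b_k-d_k\|=4\cdot2^{-k}$. Clearly $\varphi_n\rightharpoonup0$.

Start from $x_1=b_6$. The total error is at most $\sum_{k\ge6}6\cdot2^{-k}<1/4$. By linearity, the iterate is within $1/4$ of $\pm e$ after each $I_k'$, and within $1/4$ of $\pm b_{k+1}$ after each $I_k''$. Thus $\langle x_n,e\rangle$ does not converge.

The last example moves a vector along the sphere, with little loss of norm, by many small projections. This device is familiar from [14, 15].

**Example 4.3.** *Let $\sigma\in\{0,1\}$ and suppose that $\{\lambda_n+\sigma r_n\}$ is not intermittent. Then there is a problem, qualified if $\sigma=1$, for which $\{x_n\}$ does not converge weakly.*

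Take $f(x,y)=\sigma\langle x,e\rangle\langle y-x,e\rangle$. Its resolvent is
$$T^f_rx=x-\frac{\sigma r}{1+\sigma r}\langle x,e\rangle e.$$
It fixes $e^\perp$ and moves points of the unit ball by at most $\sigma r$. For $\sigma=1$ we will have $E=\{0\}$ and $g(0)=0$, so (Q) will hold.

*The path.* Write $a_k=b_{2k}$ for $k\ge1$ and $c_j=b_{2j+1}$ for $j\ge0$. Join $a_1,e,a_2,e,a_3,\dots$ by quarter circles. Subdivide these arcs to obtain unit vectors $\xi_0=a_1,\xi_1,\xi_2,\dots$ that include all the endpoints. An arc divided into $M$ equal parts contributes at most $\pi^2/(4M)$ to $\sum\|\xi_j-\xi_{j-1}\|^2$, so this sum can be made as small as we wish.

Choosing also $\epsilon_j\in(0,1/4)$ small enough, we obtain unit vectors
$$v_j=\sqrt{1-\epsilon_j^2}\,\xi_j+\epsilon_jc_j\qquad\text{with}\qquad\sum_{j\ge1}\|v_j-v_{j-1}\|^2\le\frac18.$$
Define $j_k$ by $\xi_{j_k}=a_k$. The vectors $v_{j_k}$ are orthonormal and orthogonal to $e$. Let
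$$V_k=\overline{\operatorname{span}}\,\big(\{v_j:j\le j_{k+1}\}\cup\{v_{j_l}:l\ge1\}\big),$$
so that $V_1\subset V_2\subset\cdots$. Every element of $V_k$ is a convergent series $\sum\mu_jv_j$, whose $c_j$-coordinate is $\mu_j\epsilon_j$. Hence $e\notin V_k$.

Let $Q_k$ be the projection onto $V_k$, and let $P_j$ be the projection onto $\operatorname{span}\{e,v_j\}$. For $j_k<j\le j_{k+1}$, the ranges of $P_j$ and $Q_k$ intersect in $\mathbb Rv_j$. Both $v_{j-1}$ and $P_jv_{j-1}$ project onto this line at $\langle v_{j-1},v_j\rangle v_j$. That point is at distance $\frac12\|v_j-v_{j-1}\|^2>0$ from $v_j$. By Lemma 2.4, there is $N_j\ge1$ such that, for all $\gamma\in[0,1]$,
$$\big\|(P_jQ_k)^{N_j}\big((1-\gamma)I+\gamma P_j\big)v_{j-1}-v_j\big\|\le\|v_j-v_{j-1}\|^2.\tag{4.1}$$

*The data.* We choose blocks $I_k$ and numbers $\rho_k>0$ inductively. Put $\Lambda_k=\sum_{l<k}\rho_l$. By Remark 2.1, there is a block $I_k$ beyond $I_{k-1}$, consisting of $\sum_{j_k<j\le j_{k+1}}N_j$ indices, such that
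$$\sum_{n\in I_k}(\Lambda_k\lambda_n+\sigma r_n)\le2^{-k-3}.\tag{4.2}$$
Then set $\rho_k=1/\min_{n\in I_k}\lambda_n$. Define
$$g(x)=\sum_{k\ge1}\rho_k\operatorname{dist}(x,V_k).$$
This function is nonnegative, convex and lower semicontinuous, and it vanishes on $V_1$.

Split $I_k$ into consecutive blocks of lengths $N_j$, for $j_k<j\le j_{k+1}$, and let $T_n=P_j$ on the block of length $N_j$. At the remaining indices just before $I_k$, let $T_n=P_{j_k}$; at these indices $S_n$ fixes $v_{j_k}$. The corresponding unit vectors $\varphi_n$ lie in $\operatorname{span}\{a_k,a_{k+1},c_j\}$ with $k,j\to\infty$, so $\varphi_n\rightharpoonup0$.

*The proximal step.* Let $n\in I_k$ and $\|w\|\le1$. We claim that
$$\|J_{\lambda_n}w-Q_kw\|\le\Lambda_k\lambda_n.\tag{4.3}$$
Write $g=g_1+g_2$, where $g_1$ consists of the terms with index less than $k$. Then $g_1$ is $\Lambda_k$-Lipschitz. The function $g_2$ vanishes on $V_k$ and dominates $\rho_k\operatorname{dist}(\cdot,V_k)$.

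The vector $(w-Q_kw)/\lambda_n$ is orthogonal to $V_k$ and has norm at most $\rho_k$. It is therefore a subgradient of $g_2$ at $Q_kw$. So $Q_kw$ minimizes $\Phi=\lambda_ng_2+\frac12\|\cdot-w\|^2$, while $J_{\lambda_n}w$ minimizes $\Phi+\lambda_ng_1$. Both functions are $1$-strongly convex. Adding their quadratic growth inequalities gives
$$\|J_{\lambda_n}w-Q_kw\|^2\le\lambda_n\big(g_1(Q_kw)-g_1(J_{\lambda_n}w)\big),$$
and (4.3) follows.

*The orbit.* By (4.3), on the unit ball and for $n\in I_k$ with $T_n=P_j$, the mapping $S_n$ differs by at most $\Lambda_k\lambda_n+\sigma r_n$ from
$$P_jQ_k\big((1-\gamma_n)I+\gamma_nP_j\big).$$
The product of these comparison mappings over the block of length $N_j$ is the operator in (4.1), with $\gamma$ equal to the first $\gamma_n$ of that block.

Start from $x_1=v_0$. By (4.1) and (4.2), the iterate following the block of length $N_j$ is within $\frac18+\frac18=\frac14$ of $v_j$. At that iterate, $\langle x_n,e\rangle\le1/4$ if $j=j_k$ for some $k$, and $\langle x_n,e\rangle>1/2$ if $\xi_j=e$. Both cases occur infinitely often, so $\{x_n\}$ does not converge weakly.
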